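# Geometric Convergence of Double-Loop Algorithms on Every Region Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-loop algorithms minimize the Bethe or Kikuchi free energy by repeatedly minimizing an upper bound. Heskes, Albers and Kappen (2003) stated that they converge to a local minimum, and proved that the free energy decreases. We prove that on every region graph, for almost all potentials and from every starting point, the pseudo-marginals converge geometrically to a single stationary point. This holds with hard constraints, with inexact inner loops, and when the limit lies on the boundary, where the free energy is singular. For all potentials we obtain a polynomial rate if the bound is strongly convex. For the Bethe free energy with almost all positive potentials, the limit is a strict local minimum from almost every start. For the Kikuchi free energy, local minimality can fail on an open set of potentials and starts.

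## 1 Introduction

Generalized belief propagation searches for stationary points of the Kikuchi free energy (Yedidia et al., 2001), but it may oscillate. The standard remedy is a double-loop algorithm (Yuille, 2002; Heskes et al., 2003). Theorem 4.1 of Heskes et al. asserts convergence to a local minimum. Its proof shows that the free energy decreases and that fixed points are stationary. It does not show that the pseudo-marginals converge, it gives no rate, and it requires exact inner loops. The obstacle to going further is that pseudo-marginals can tend to zero, at very different speeds, while the gradient contains their logarithms with both signs.

Section 2 fixes notation. In Section 3 we prove two inequalities for the free energy that remain valid up to the boundary. In Section 4 we derive the main result, Theorem 4.1, and study the nature of the limit. The examples in Section 5 show why the qualifications in these results are needed. Section 6 lists what remains open.

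## 2 Cluster Variation Method

All variables take finitely many values. We have outer clusters $\alpha$, with potentials $\Psi_\alpha\ge0$ and overcounting numbers $c_\alpha=1$. We also have variable subsets $\beta$, each contained in an outer cluster, with arbitrary real overcounting numbers $c_\beta$. Both are called regions.

The constraint set $\mathcal Q$ consists of the families of probability tables $Q=\{Q_\gamma\}$ in which $Q_\gamma$ is the marginal of $Q_{\gamma'}$ whenever $\gamma\subset\gamma'$, and $Q_\alpha$ vanishes wherever $\Psi_\alpha$ does. We assume $\mathcal Q\ne\emptyset$. Listing all table entries as $q_i$, the Kikuchi free energy is

$$F(Q)=\sum_i(\theta_iq_i+c_iq_i\log q_i).\tag{1}$$

Here $c_i$ is the overcounting number of the region of entry $i$. On the allowed entries of outer clusters $\theta_i=-\psi_\alpha(X_\alpha)$, with $\psi_\alpha=\log\Psi_\alpha$, and elsewhere $\theta_i=0$. *Almost all potentials* refers to Lebesgue measure on the finite values of $\psi$, for any fixed regions, overcounting numbers and pattern of zeros.

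Let $L$ be the span of the differences of points of $\mathcal Q$, with the Euclidean norm. An element of $L$ is determined by its outer-cluster entries. The points with a given support $K$ form a *face* $\mathcal Q_K$, which is open in a translate of $L_K=\{v\in L:\operatorname{supp}v\subseteq K\}$. The face with the largest support is the *interior*. On each face $F$ is analytic, with derivative

$$DF(Q)v=\sum_{i\in K}(\theta_i+c_i+c_i\log q_i)v_i,\qquad v\in L_K.$$

We call $Q$ *stationary* if this derivative vanishes on its face, and write $\mathcal S$ for the set of stationary points. Vertices count as stationary; Section 4.4 says more about limits on the boundary.

If $P,Q\in\mathcal Q$ and $\operatorname{supp}P\subseteq\operatorname{supp}Q=K$, then

$$F(P)=F(Q)+DF(Q)(P-Q)+\sum_{i\in K}c_i\,\phi(p_i,q_i),\tag{2}$$

where $\phi(p,q)=p\log(p/q)-p+q$ satisfies $0\le\phi(p,q)\le(p-q)^2/q$.

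We need some tame geometry. *Definable* means definable in the real field expanded by all analytic functions restricted to compact boxes and all real powers $x^r$, $x>0$. This structure is o-minimal and polynomially bounded: near $0^+$, a definable function of one variable is zero or asymptotic to a multiple of a power (Miller, 1994). The logarithm is definable on compact subintervals of $(0,\infty)$, but $x\log x$ is not definable near zero. We use two facts.

**(T1)** A nonempty definable set $\Gamma$ has $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$. Definable maps do not increase dimension, and definable subsets of $\mathbb R^d$ of dimension less than $d$ are Lebesgue null (van den Dries, 1998).

**(T2)** If $f>0$ is differentiable and definable on a bounded open set, there are $a>0$ and $0<\omega<1$ such that $\|\nabla f\|\ge af^\omega$ wherever $f$ is sufficiently small.

For (T2), Theorem 1 of Kurdyka (1998) gives a positive, strictly increasing, definable $C^1$ function $\varphi$ such that $\varphi'(f)\|\nabla f\|$ is bounded away from zero for small $f$. The derivative $\varphi'$ is definable and integrable at zero, hence $O(t^{-\omega})$ for some $\omega<1$.

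## 3 Error Bounds for the Kikuchi Free Energy

### 3.1 Measuring the Slope

We use the smallest entries of $Q\in\mathcal Q_K$ as coordinates. Scan $K$ in order of increasing $q_i$, breaking ties by a fixed rule. Keep $j$ if the functional $v\mapsto v_j$ on $L_K$ is not in the span of those already kept. Let $B$ be the set of kept indices and $(e^j)_{j\in B}$ the dual basis of $L_K$, so that $v=\sum_{j\in B}v_je^j$.

The expansion of $v_i$ involves only indices scanned no later than $i$. Therefore

$$e^j_i\ne0\quad\Longrightarrow\quad q_i\ge q_j.\tag{3}$$

Only finitely many bases arise, so one constant $M\ge1$ bounds $\sum_{i,j}|e^j_i|$ for all of them. Define the *slope*

$$\sigma(Q)=\sum_{j\in B}q_j\min(|g_j|,g_j^2),\qquad g_j=DF(Q)e^j.\tag{4}$$

It vanishes exactly on $\mathcal S$.

### 3.2 Removing the Steep Directions

The slope can be small while some $g_j$ are huge, because their weights $q_j$ are tiny. The key step is to remove such directions by moving to a smaller face.

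**Lemma 3.1** *Let $Q^k\to Q^*$ in $\mathcal Q$ with $\sigma_k=\sigma(Q^k)\to0$. Along a subsequence there are points $P^k$ in one face $\mathcal Q_{K'}$, and coordinates $(v_j)_{j\in B'}$ on $L_{K'}$ with dual basis $(e^j)$, such that*

1. $\|P^k-Q^k\|+|F(P^k)-F(Q^k)|=O(\sigma_k)$;
2. $DF(P^k)e^j\to0$ *and* $p^k_j\,(DF(P^k)e^j)^2=O(\sigma_k)$ *for all* $j\in B'$.

*Moreover, $Q^*$ is stationary.*

**Proof.** We suppress $k$. Pass to a subsequence along which $K$ and $B$ are fixed, and each $|g_j|$ and each ratio $q_i/q_{i'}$ with $i,i'\in K$ has a limit in $[0,\infty]$. Call $j\in B$ *steep* if $\lim|g_j|>0$. By (4), a steep $j$ has $q_j=O(\sigma)$. Put

$$N=\{i\in K:q_i=O(q_j)\text{ for some steep }j\},\qquad\tau=\sum_{i\in N}q_i,$$

and let $K'=K\setminus N$ and $B'=B\setminus N$. Then

$$\tau=O(\sigma),\qquad\tau=o(q_i)\quad\text{for }i\in K'.$$

By (3), $e^j_i=0$ for $i\in N$ and $j\in B'$. Hence $(e^j)_{j\in B'}$ is a basis of $L_{K'}$. Define

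$$P=Q-\sum_{j\in B\cap N}q_je^j.$$

Then $\|P-Q\|=O(\tau)$, so $p_i/q_i\to1$ for $i\in K'$. For $i\in N$ we have $p_i=q_i-\sum_{j\in B}q_je^j_i$. This expression is constant on $\mathcal Q_K$ and tends to zero along the sequence, so it is zero. Thus $P\in\mathcal Q_{K'}$ for large $k$.

Apply (2). The terms $\phi(p_i,q_i)$ equal $q_i\le\tau$ on $N$, and are $O(\tau^2/q_i)=O(\tau)$ on $K'$. Since $|g|\le1+\min(|g|,g^2)$, we also have

$$|DF(Q)(P-Q)|\le\sum_{j\in B\cap N}q_j|g_j|\le\tau+\sigma.$$

This proves statement 1.

An index $j\in B'$ is not steep, so $g_j\to0$ and eventually $q_jg_j^2\le\sigma$. By (3),

$$DF(P)e^j-g_j=\sum_{i\in K'}c_ie^j_i\log\frac{p_i}{q_i}=O(\tau/q_j).$$

Hence $DF(P)e^j\to0$ and $p_j(DF(P)e^j)^2=O(q_jg_j^2+\tau^2/q_j)=O(\sigma)$.

Finally, $P\to Q^*$, so $K^*=\operatorname{supp}Q^*\subseteq K'$. For $v\in L_{K^*}$ we get $DF(Q^*)v=\lim DF(P)v=0$. ∎

### 3.3 Almost All Potentials

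**Theorem 3.2** *For almost all potentials, $\mathcal S$ is finite, $F$ takes distinct values on it, and the Hessian along the face is nonsingular at each of its points. Furthermore, there is a constant $C$ such that*

$$\min_{Q^*\in\mathcal S}\Big\{\|Q-Q^*\|^2+|F(Q)-F(Q^*)|\Big\}\le C\sigma(Q)\qquad\text{for all }Q\in\mathcal Q.\tag{5}$$

**Proof.** Fix a face of dimension $d\ge1$ and a basis $e^1,\dots,e^d$ of $L_K$. Write

$$DF(P)e^j=\log m_j(P)-\ell_j(\psi),\qquad m_j(P)=\prod_{i\in K}p_i^{c_ie^j_i},\tag{6}$$

with $\ell_j=-\sum_i(\theta_i+c_i)e^j_i$. The map $m$ is definable and independent of $\psi$. The affine map $\ell$ is onto $\mathbb R^d$, since elements of $L_K$ are determined by their allowed outer-cluster entries. So $\ell$ pulls null sets back to null sets.

We claim that the following hold for almost all $\psi$. The first two are trivial for vertices.

*(i) If $P^k\in\mathcal Q_K$ converges to $Q^*$ and $DF(P^k)\to0$, then $Q^*\in\mathcal Q_K$.* Otherwise $(Q^*,\exp\ell(\psi))$ lies in $\overline\Gamma\setminus\Gamma$, where $\Gamma$ is the graph of $m$. By (T1) this set has dimension less than $d$, so $\ell(\psi)$ lies in a fixed null set.

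*(ii) Every stationary point has a nonsingular Hessian along its face.* This is Sard's theorem for $\log m$.

*(iii) Distinct stationary points have distinct values.* By the inverse function theorem, the nonsingular stationary points of all faces lie on countably many smooth local branches $Q(\psi)$. Vertices are constant branches. By stationarity, the gradient in $\psi$ of the value on a branch is $-\{Q_\alpha(\psi)\}$. Wherever two branches differ, the difference of their values therefore has nonzero gradient, and so vanishes only on a null set.

Fix such a $\psi$. By (i), infinitely many stationary points in one face would accumulate within that face, contradicting (ii). Thus $\mathcal S$ is finite.

If (5) fails, there are points $Q^k$ at which its left side exceeds $k\sigma_k$. The left side is bounded, so $\sigma_k\to0$. Pass to a subsequence with $Q^k\to Q^*$ and apply Lemma 3.1. By (i), $Q^*\in\mathcal Q_{K'}$. The $p^k_j$ are then bounded away from zero, so $\|DF(P^k)\|^2=O(\sigma_k)$. By (ii) and Taylor's theorem,

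$$\|P^k-Q^*\|^2+|F(P^k)-F(Q^*)|=O(\sigma_k).$$

Statement 1 of the lemma transfers this estimate to $Q^k$, a contradiction. ∎

### 3.4 All Potentials

**Theorem 3.3** *For all potentials and every real $F^*$, there is $\delta\in(0,1)$ such that*

$$\sigma(Q)\ge(F(Q)-F^*)^{2-\delta}\qquad\text{whenever }0<F(Q)-F^*<\delta.$$

**Proof.** Otherwise there are $Q^k$, $k\ge2$, with $r_k=F(Q^k)-F^*\in(0,1/k)$ and $\sigma_k<r_k^{2-1/k}$. Pass to a subsequence converging to some $Q^*$, so that $F(Q^*)=F^*$. Apply Lemma 3.1. Since $\sigma_k=o(r_k)$, we have $F(P^k)-F^*\sim r_k$.

For large $k$, the point $P^k$ belongs to

$$\Omega=\{P\in\mathcal Q_{K'}:\ |DF(P)e^j|<1\text{ for }j\in B',\quad p_i>q_i^*/2\text{ for }i\in K'\}.$$

By (6), the first conditions confine each $m_j(P)$ to an interval with compact closure in $(0,\infty)$. Hence $\Omega$ is definable, and so are the functions $DF(P)e^j$ on $\Omega$. Expanding around $P$ by (2) gives

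$$F(P)-F^*=\sum_{j\in B'}(p_j-q_j^*)\,DF(P)e^j-\sum_{i\in K'}c_i\,\phi(q_i^*,p_i).$$

If $q_i^*=0$, then $\phi(q_i^*,p_i)=p_i$. Otherwise $p_i$ lies in the compact interval $[q_i^*/2,1]\subset(0,\infty)$. Thus $F$ is definable on $\Omega$, although it need not be definable on $\mathcal Q$.

The set $B'$ is nonempty because $P^k\ne Q^*$. The coordinates $u_j=\sqrt{p_j}$, $j\in B'$, identify $\Omega\cap\{F>F^*\}$ with a bounded open definable set, on which $\partial F/\partial u_j=2\sqrt{p_j}\,DF(P)e^j$. Now (T2) and statement 2 of the lemma give

$$r_k^{2\omega}=O(\sigma_k)=O(r_k^{2-1/k}).$$

This is impossible, since $r_k\to0$ and $\omega<1$. ∎

## 4 Double-Loop Algorithms

### 4.1 General Result

We consider bounds $F_{\rm conv}(P,Q)$ defined for $\operatorname{supp}P\subseteq\operatorname{supp}Q$. This is no restriction on $P$ when $Q$ is interior. We require only that, for some $\Lambda\ge0$,

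$$F(P)\le F_{\rm conv}(P,Q)\le F(P)+\Lambda\sum_{i:\,q_i>0}\frac{(p_i-q_i)^2}{q_i}.\tag{7}$$

The inner loop need only achieve a fixed fraction $\eta\in(0,1]$ of the possible decrease:

$$F_{\rm conv}(Q_{n+1},Q_n)\le F(Q_n)-\eta\Delta_n,\qquad\Delta_n=F(Q_n)-\inf_PF_{\rm conv}(P,Q_n).\tag{8}$$

Exact minimization is the case $\eta=1$. We call the bound *strongly convex* if there is $\kappa>0$ such that $F_{\rm conv}(P,Q)-\frac\kappa2\|P\|^2$ is convex in $P$ for every $Q$.

**Theorem 4.1** *Take any regions and overcounting numbers, any bound satisfying (7), and any sequence in $\mathcal Q$ satisfying (8). Let $F^*=\lim F(Q_n)$.*

1. *For almost all potentials, namely those of Theorem 3.2, there are a stationary point $Q^*$ and $\lambda<1$ with*
$$\|Q_n-Q^*\|^2+F(Q_n)-F^*=O(\lambda^n).$$
*For $0<\varepsilon<1/2$, at most $C'\log(1/\varepsilon)$ iterates lie farther than $\varepsilon$ from $\mathcal S$. Neither $\lambda$ nor $C'$ depends on the starting point.*

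2. *For all potentials, $F(Q_n)-F^*=O(n^{-1-2\rho})$ for some $\rho>0$. If the bound is strongly convex, $Q_n$ converges to a stationary point $Q^*$ and*
$$\|Q_n-Q^*\|\le\sum_{k\ge n}\|Q_{k+1}-Q_k\|=O(n^{-\rho}).$$

**Proof.** We first compare the decrease with the slope. At $Q=Q_n$, let $h_j$ be $g_j$ clipped to $[-1,1]$, and put

$$v=-\sum_{j\in B}q_jh_je^j,\qquad t=\frac1{2(\max_i|c_i|+\Lambda)M^2}.\tag{9}$$

Then $DF(Q)v=-\sigma$. From (3) and $q_jh_j^2\le\sigma$ we obtain

$$|v_i|\le Mq_i,\qquad|v_i|\le\sqrt{q_i\sigma}\sum_j|e_i^j|,\qquad\sum_{i\in K}\frac{v_i^2}{q_i}\le M^2\sigma.$$

As $tM\le1/2$, the point $Q+tv$ lies in the face of $Q$. Equations (2) and (7) give $F_{\rm conv}(Q+tv,Q)\le F(Q)-t\sigma/2$. With $r_n=F(Q_n)-F^*$ and $a=\eta t/2$, it follows that

$$r_n-r_{n+1}\ge\eta\Delta_n\ge a\,\sigma(Q_n).\tag{10}$$

In particular, $\sigma(Q_n)\to0$.

*Part 1.* Let $Q_n^*$ attain the minimum in (5) at $Q_n$. Then $F(Q_n^*)\to F^*$. The finitely many stationary points have distinct values, so $Q_n^*$ is eventually one point $Q^*$, with $F(Q^*)=F^*$. From then on,

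$$\|Q_n-Q^*\|^2+r_n\le\frac Ca(r_n-r_{n+1}).$$

Taking $C>a$, this gives the rate with $\lambda=1-a/C$.

For the count, fix a stationary value $f$. An iterate farther than $\varepsilon$ from $\mathcal S$ with $F(Q_n^*)=f$ is followed by a decrease of at least $(a/C)(\varepsilon^2+|F(Q_n)-f|)$. Split the range of $F$, on each side of $f$, into $O(\log(1/\varepsilon))$ intervals on which $\varepsilon^2+|F-f|$ at most doubles. Each interval contains the values of at most $1+C/a$ such iterates. Sum over $f$.

*Part 2.* The rate for $r_n$ is trivial if some $r_n$ vanishes. Otherwise Theorem 3.3, (10) and convexity of $r^{\delta-1}$ give, for large $n$,

$$r_{n+1}^{\delta-1}-r_n^{\delta-1}\ge(1-\delta)r_n^{\delta-2}(r_n-r_{n+1})\ge(1-\delta)a.$$

Thus $r_n=O(n^{-1-2\rho})$, where $1+2\rho=1/(1-\delta)$.

For a strongly convex bound, evaluation at the midpoint of $Q_n$ and $Q_{n+1}$ gives $\Delta_n\ge\frac\kappa8\|Q_{n+1}-Q_n\|^2$. So, with $b=\eta\kappa/8$,

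$$r_n-r_{n+1}\ge b\,\|Q_{n+1}-Q_n\|^2.\tag{11}$$

By Cauchy–Schwarz, steps $n$ through $2n-1$ have total length at most $\sqrt{nr_n/b}=O(n^{-\rho})$. Summing over dyadic blocks proves the length estimate. The limit is stationary by Lemma 3.1. ∎

The conclusions use the algorithm only through (10) and (11). Both inequalities also hold for the explicit update $Q_{n+1}=Q_n+tv$ from (9). The whole inner loop can therefore be replaced by one sort and one Gaussian elimination without losing the theorem.

### 4.2 Entropy Bounds and Finite Inner Loops

The bounds of Heskes et al. (2003) are upper bounds of the form

$$F_{\rm conv}(P,Q)=F(P)+\sum_\beta(\tilde c_\beta-c_\beta)\,{\rm KL}(P_\beta,Q_\beta),\tag{12}$$

where the $\tilde c_\beta$ are the inner-loop overcounting numbers and $\tilde c_\alpha=1$. They all satisfy (7), by the estimate on $\phi$.

Their bounds $F_{\rm conv1}$ and $F_{\rm conv2}$, and their version of CCCP, have $\tilde c_\beta\ge0$. These are strongly convex, since the Hessian is at least $\sum_\alpha\|v_\alpha\|^2$. Their just-convex bound $F_{\rm conv3}$ is covered by part 1 as it stands. It becomes strongly convex, and remains an upper bound, if its negative $\tilde c_\beta$ are multiplied by $1-\varepsilon$, for any $\varepsilon\in(0,1]$. Indeed, its entropy part is then a mixture of the original one and one with nonnegative coefficients.

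Suppose that all $\tilde c_\beta\ge0$ and that $Q_n$ is interior. Then the minimizer of $G=F_{\rm conv}(\cdot,Q_n)$ is interior too. To see this, note that a boundary point has a zero outer-cluster entry that is positive in the interior. Moving a fraction $s$ towards an interior point changes $G$ by a positive multiple of $s\log s$, plus $O(s)$.

This gives a checkable stopping rule. Project the inner solver's current tables onto the affine hull of $\mathcal Q$, and accept the result $P$ once it is interior and

$$\|DG(P)\|^2\le2\kappa\,(F(Q_n)-G(P)).$$

Strong convexity gives $G(P)-\min G\le\|DG(P)\|^2/(2\kappa)$, so (8) holds with $\eta=1/2$. Unless $Q_n$ is already stationary, any solver whose tables converge to the minimizer passes this test after finitely many iterations.

### 4.3 Local Minima

In the *Bethe case*, the subsets $\beta$ are pairwise disjoint, no outer cluster contains another, and $c_\beta=1-n_\beta$, where $n_\beta$ counts the outer clusters containing $\beta$. We consider upper bounds (12) in two settings.

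**(A)** All $\tilde c_\beta\ge0$.

**(B)** We are in the Bethe case with positive potentials, $\tilde c_\beta\ge c_\beta$, and $\sum_{\gamma\in W}\tilde c_\gamma\ge0$ for every collection $W$ of regions that is closed under passing to larger regions.

The last condition is the usual convexity condition (Pakzad and Anantharam, 2005; Loh and Wibisono, 2014). It follows from the allocation condition of Heskes et al., under which each negative member of $W$ is compensated within $W$. So (B) covers all four of their bounds for positive Bethe models.

**Theorem 4.2** *Assume (A) or (B), and exact inner loops. For almost all potentials and almost all interior $Q_0$, the limit is a strict local minimum of $F$ whenever it is interior. Under (B) it is always interior.*

**Proof.** At an interior point, let $H$ and $\tilde H$ be the operators on $L$ with quadratic forms $\sum_ic_iv_i^2/q_i$ and $\sum_i\tilde c_iv_i^2/q_i$. They are the Hessians of $F$ and of the bound.

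*Step 1: $\tilde H$ is positive definite and the update preserves the interior.* Under (A) this was shown above, so assume (B).

For $0\ne v\in L$, put $I_\gamma=\sum_{x_\gamma}v_\gamma^2/Q_\gamma$. Jensen's inequality gives $I_\beta\le I_\alpha$ for $\beta\subset\alpha$, with equality only if $v_\alpha/Q_\alpha$ is a function of $x_\beta$. Hence the integrand in

$$\sum_\gamma\tilde c_\gamma I_\gamma=\int_0^\infty\sum_{\gamma:\,I_\gamma>s}\tilde c_\gamma\,ds$$

is nonnegative. Let $W$ be the set of regions maximizing $I_\gamma$. An outer cluster in $W$ contains at most one $\beta\in W$, since otherwise $v_\alpha/Q_\alpha$ would be constant, and hence zero. As $n_\beta+\tilde c_\beta\ge1$, we get $\sum_{\gamma\in W}\tilde c_\gamma\ge1$. The integral is therefore positive.

Write $d_\beta=\tilde c_\beta-c_\beta\ge0$ and $\operatorname{osc}f=\max f-\min f$. For interior $Q$, consider the message equations

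$$P_\beta^{1+d_\beta}\propto Q_\beta^{d_\beta}\prod_{\alpha\supset\beta}\mu_{\alpha\beta},\qquad\mu_{\alpha\beta}\propto\sum_{X_{\alpha\setminus\beta}}\Psi_\alpha\prod_{\beta'\subset\alpha,\ \beta'\ne\beta}\frac{P_{\beta'}}{\mu_{\alpha\beta'}}.$$

For any positive inputs, the second equation returns a message with $\operatorname{osc}\log\mu_{\alpha\beta}\le\operatorname{osc}\psi_\alpha$. Brouwer's theorem, applied to centered log-messages within these bounds, gives a solution. The tables $P_\alpha\propto\Psi_\alpha\prod_{\beta\subset\alpha}P_\beta/\mu_{\alpha\beta}$ then have marginals $P_\beta$. The derivative of the bound at $P$ along $v\in L$ is

$$\sum_\beta\sum_{x_\beta}v_\beta\Big[(1+d_\beta)\log P_\beta-d_\beta\log Q_\beta-\sum_{\alpha\supset\beta}\log\mu_{\alpha\beta}\Big]=0,$$

so $P$ is the unique minimizer. Moreover,

$$\operatorname{osc}\log P_\beta\le\max\Big\{\operatorname{osc}\log Q_\beta,\ \sum_{\alpha\supset\beta}\operatorname{osc}\psi_\alpha\Big\}.$$

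All entries of the iterates thus stay bounded away from zero, and the limit is interior.

*Step 2: the rank of the update.* By the implicit function theorem the update $T$ is analytic on the interior, with

$$DT(Q)=\tilde H(TQ)^{-1}A(Q),\qquad A=\tilde H-H.$$

Here $A$ is positive semidefinite because (12) is an upper bound. Let $R$ be its maximal rank. By analyticity the rank is $R$ outside a null set $Z$, which does not depend on $\psi$. By (6), a stationary point in $Z$ requires $\ell(\psi)$ to lie in the null set $\log m(Z)$. We exclude these potentials along with those excluded by Theorem 3.2.

Let $Q^*$ be an interior stationary point that is not a strict local minimum. Its Hessian is nonsingular, so it has a negative direction. The operator $J=DT(Q^*)=1-\tilde H^{-1}H$ is self-adjoint in the inner product given by $\tilde H(Q^*)$. It has rank $R$ and nonnegative eigenvalues, at least one of which exceeds $1$. Each $J^n$ has rank $R$ as well. By analyticity, for almost all $Q_0$ every $DT^n(Q_0)$, $n\ge1$, has rank $R$.

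*Step 3: the basin of $Q^*$ is null.* Use the norm of this inner product. Let $\Pi$ project onto the eigenspaces of $J$ with eigenvalues greater than $1$, and let $\mathcal C=\{v:\|\Pi v\|\ge\|v-\Pi v\|\}$. In a small ball $O$ around $Q^*$, the map $T-J$ has arbitrarily small Lipschitz constant. So if two points of $O$ differ by an element of $\mathcal C$, their images do too, and the $\Pi$-component grows by at least a fixed factor greater than $1$. Two orbits that stay in $O$ thus never differ by a nonzero element of $\mathcal C$.

Let $E_k$ be the Borel set of starts whose orbits stay in $O$ from time $k$ on. Take $Q_0\in E_k$ with $Q_n\to Q^*$ and all ranks equal to $R$. The range of $DT^n(Q_0)$ is contained in that of $DT(Q_{n-1})$, and hence equals it. For an eigenvector $u$ of $J$ with eigenvalue greater than $1$, this range contains $DT(Q_{n-1})u$, which tends to $Ju\in\operatorname{int}\mathcal C$.

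So there are $n\ge k$ and $w\in L$ with $DT^n(Q_0)w$ a nonzero interior point of $\mathcal C$. By continuity, within a small ball around $Q_0$ each line parallel to $w$ meets $E_k$ at most once. By Fubini's theorem, $E_k$ is null in that ball. Countably many such balls cover the starts under consideration. Taking the union over $k$ and over the finitely many $Q^*$ completes the proof. ∎

### 4.4 Limits on the Boundary

Stationarity along a face says nothing about directions that leave it. The exact algorithm also controls these.

**Proposition 4.3** *Assume (A), exact inner loops and an interior start. For all potentials and every $P\in\mathcal Q$,*
$$\limsup_n DF(Q_n)(P-Q^*)\ge0.$$

In words, $F$ does not decrease at a uniform rate near $Q^*$ in any feasible direction.

**Proof.** Let $v=P-Q^*$. The optimality of $Q_{n+1}$ reads $DF(Q_n)v=\sum_i\tilde c_iv_i\log(q_{n,i}/q_{n+1,i})$. Thus

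$$\sum_{k<n}DF(Q_k)v=\sum_i\tilde c_iv_i(\log q_{0,i}-\log q_{n,i}).$$

Terms with $q_i^*>0$ converge. The others have $\tilde c_iv_i\ge0$ and are bounded below. The partial sums are therefore bounded below, which proves the claim. ∎

One extra eigenvector computation per step removes saddles within every face. At $Q=Q_n\in\mathcal Q_K$, let $u_n$ minimize $\sum_{i\in K}c_iu_i^2/q_i$ over $u\in L_K$ with $\sum_{i\in K}u_i^2/q_i^2\le1$. Replace the ordinary update by the best point $Q_n+su_n$, $|s|\le1/2$, whenever that has lower free energy.

**Proposition 4.4** *For almost all potentials and every start, the modified algorithm converges geometrically to a strict local minimum of $F$ on the face containing the limit.*

**Proof.** Inequality (10) still gives geometric convergence to some $Q^*$. If the claim fails, the nonsingular Hessian at $Q^*$ has a negative direction along its face. A fixed multiple of this direction is a candidate for $u_n$ for all large $n$. So the second derivative of $F(Q_n+su_n)$ at $s=0$ is at most a fixed negative number. The third derivative is bounded by $4\sum_i|c_i|$ for $|s|\le1/2$. A small fixed $|s|$, with the sign that makes the linear term nonpositive, then lowers $F$ by a fixed amount at every late step. This contradicts the boundedness of $F$. ∎

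### 4.5 Related Work

Descent and stationarity of fixed points are due to Yuille (2002) and Heskes et al. (2003). Sriperumbudur and Lanckriet (2009) study the limit points of CCCP. Werner (2011) points out the lack of a guarantee for truncated inner loops. Watanabe (2026) proves that positive binary pairwise models have finitely many belief propagation fixed points, for all parameter values.

Combining sufficient decrease with a Łojasiewicz inequality is a standard method (Attouch et al., 2013), which Baqué et al. (2015) applied to mean-field inference. Its usual hypotheses fail at the boundary of $\mathcal Q$. The closest results are the boundary convergence theorems for Bregman methods of Chen and So (2026) and Chen, Fan and So (2026), which rest on scaled Kurdyka–Łojasiewicz inequalities. Salek and Hayashi (2026) use square-root coordinates for a wiretap objective with positive channels.

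To our knowledge, these results do not cover (1), which is in general neither Lipschitz nor subanalytic. The new ingredients here are the reduction in Lemma 3.1, the global error bound (5), and the definability of $F$ where its gradient is bounded.

Several other tools are borrowed. Bases and layers chosen by coordinate size come from interior-point methods (Vavasis and Ye, 1996; Monteiro et al., 2004), as do steps within a scaled ellipsoid (Ye, 1992). Dimension counts for generic linear perturbations appear in Drusvyatskiy et al. (2016). The proof of Theorem 4.2 adapts the stable-manifold approach of Lee et al. (2019) to an update whose derivative is typically singular.

## 5 Examples

**Geometric convergence can fail for exceptional potentials.** Take the Bethe free energy on the complete graph with four spins, with $\psi(x,y)=Jxy$ and $\tanh J=1/2$. Use $\tilde c_\beta=0$. Edge tables proportional to $\exp(Jxy+\nu_n(x+y))$ keep this form under the exact update, with

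$$\nu_{n+1}=\tfrac23\big(\nu_n+\operatorname{artanh}(\tfrac12\tanh\nu_n)\big)=\nu_n-\tfrac1{12}\nu_n^3+O(\nu_n^5).$$

For small $\nu_0>0$ this gives $\nu_n\sim\sqrt{6/n}$.

**Convexity alone does not give convergence for all potentials.** On a triangle of equality constraints with $\Psi_\alpha\in\{0,1\}$, the Bethe free energy is identically zero. It is its own convex bound, and every interior sequence satisfies (8).

**The limit need not be a local minimum.** Let $s,x$ be binary variables. We give two models, both run with $\tilde c_\beta=0$, which is the bound $F_{\rm conv2}$.

- *Positive potentials.* Take one outer cluster $\{s,x,y\}$, with $y$ binary, and the subsets $\{s,x\}$ and $\{s\}$ with overcounting numbers $-2$ and $1$. Put $w=\sum_y\Psi$ and $m=1$. After one step $Q(y|s,x)=\Psi/w$, and we restrict attention to such $Q$.

- *Moebius overcounting numbers.* Take the outer clusters $\{s,z_0,z_1\}$, $\{s,z_1,z_2\}$, $\{s,z_2,z_0\}$, $\{z_0,z_3\}$, $\{z_3,z_4\}$ and $\{z_4,z_0\}$. Hard constraints force all the four-valued $z_i$ to equal one pair $(s,x)$. The Moebius numbers are $-1$ for the three sets $\{s,z_i\}$ and for $\{z_3\}$ and $\{z_4\}$, $-2$ for $\{z_0\}$, and $1$ for $\{s\}$. Put $w=\prod_\alpha\Psi_\alpha$ and $m=6$.

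In both models the bound is $F+(m+1){\rm KL}_{sx}-{\rm KL}_s\ge F$, and

$$F=-\sum_{s,x}Q(s,x)\log\big[w(s,x)\,Q(x|s)\big].$$

The exact update is

$$Q_{n+1}(s,x)\propto Q_n(s,x)\big[w(s,x)\,Q_n(x|s)\big]^{1/m}.$$

Suppose $w(1,0)<w(0,0)<w(1,1)$. Start from any interior point at which both ratios

$$\frac{w(s,1)\,Q(s,1)}{w(s,0)\,Q(s,0)},\qquad s=0,1,$$

are less than $1$. Each step raises these ratios to the power $1+1/m$, so $Q_n(x=0|s)\to1$. The ratio $Q_n(1,0)/Q_n(0,0)$ is then multiplied by factors tending to $(w(1,0)/w(0,0))^{1/m}<1$. The limit is therefore the point mass at $(s,x)=(0,0)$.

On the segment from this limit to the point mass at $(1,1)$, the conditional entropy vanishes and $F$ decreases linearly. So the limit is not a local minimum, and all the conditions imposed are open. For the bounds that Heskes et al. propose, the local-minimum assertion of their Theorem 4.1 thus fails even after null sets are discarded.

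## 6 Discussion

Double-loop algorithms converge geometrically for almost all potentials on every region graph, whether or not the iterates stay away from the boundary. The proof needs neither convexity of the bound nor exact inner loops. Local minimality holds generically for positive Bethe models, but not for Kikuchi free energies in general.

Three questions remain open. First, the constant in (5) comes from compactness, so we have no estimate of how the rate depends on the size of the model. Second, the stopping rule makes each inner loop finite, but we have not shown that a number of message-passing sweeps fixed in advance suffices. Third, we do not know whether the unmodified algorithm almost always avoids saddles within boundary faces.
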